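\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\bb{\boldsymbol b}
\newcommand\bq{\boldsymbol q}
\newcommand\bu{\boldsymbol u}
\newcommand\bv{\boldsymbol v}
\newcommand\bw{\boldsymbol w}
\newcommand\bz{\boldsymbol z}
\newcommand\bzeta{\boldsymbol \zeta}
\newcommand\beps{\boldsymbol \varepsilon}
\newcommand\bnu{\boldsymbol \nu}
\newcommand\bzero{\boldsymbol 0}
\newcommand\bI{\mathbf I}
\newcommand\bL{\mathbf L}
\newcommand\bH{\mathbf H}
\newcommand\bU{\mathbf U}
\newcommand\bZ{\mathbf Z}
\newcommand\Gu{\Gamma^{\bu}}
\newcommand\Gs{\Gamma^{\boldsymbol\sigma}}
\newcommand\HS{H^1_{\Gs}(\Omega)}

\title{A direct proof of robust well-posedness for the four-field\\
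Biot equations with total pressure and bounded storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Boon, Kuchta, Mardal, and Ruiz-Baier on the
well-posedness, in weighted sum and intersection spaces, of the time-discrete four-field
Biot equations with mixed boundary conditions. The solution is built from two Riesz
representatives and estimated by the triangle inequality. No saddle-point theorem and no
inf-sup condition for the Darcy pair is used. The constants are explicit. They depend only on
the Stokes inf-sup constant and on an upper bound for the effective storage coefficient
$c_0+\alpha^2/\lambda$. Such a bound is implicit in the original proof, and we show that it
cannot be dropped. Under the same bound, the argument also yields robustness of the
associated block preconditioner in the continuous setting.
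\end{abstract}

\section{Introduction}

The coefficients of poroelastic models range over many orders of magnitude, and a solver
that works throughout this range is usually derived from a stability estimate whose
constant does not depend on them. Our subject is one such estimate for Biot's equations,
posed in $\Omega\times(0,t_{\rm end}]$:
\begin{subequations}\label{eq:biot}
\begin{align}
-\nabla\cdot\bigl(2\mu\beps(\bu)+(\lambda\nabla\cdot\bu-\alpha p)\bI\bigr)&=\bb,\\
K^{-1}\bq+\nabla p&=\bzero,\\
\partial_t(c_0p+\alpha\nabla\cdot\bu)+\nabla\cdot\bq&=f.
\end{align}
\end{subequations}
The unknowns are the displacement $\bu$, with symmetric gradient $\beps(\bu)$, the flux $\bq$,
and the fluid pressure $p$. The coefficients are the Lam\'e constants $\lambda,\mu$, the hydraulic
conductivity $K$, the storage capacity $c_0$, and the Biot--Willis constant $\alpha$.

The total pressure $p_T=\lambda\nabla\cdot\bu-\alpha p$ was made an unknown in \cite{lmw,orb} in
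order to avoid locking, and it was combined with the flux in \cite{kors}. Boon, Kuchta,
Mardal, and Ruiz-Baier \cite[Theorem 4.1]{bkmr} proved that one time step of the resulting
four-field system is robustly well-posed when $p$ is measured in a weighted sum of
$L^2$ and $H^1$. Besides the Stokes inf-sup condition, their proof imports two results: Braess'
theorem on saddle-point problems with penalty \cite[Lemma 3]{braess}, and a $K$-uniform
inf-sup condition for the Darcy pair in the sum norm \cite{bkmt}.

Both ingredients have been revisited. Braess' theorem can be replaced by Zulehner's
criterion \cite{zulehner} or by the fitted-norm theorem of Hong, Kraus, Lymbery, and Philo
\cite{hklp}, whose examples include a four-field total pressure formulation. A Banach space
version is given in \cite{dhpr}. For the Darcy inf-sup condition, a short proof by way of an
Euler--Lagrange equation appears in \cite[Lemma 2.3]{csrr}, within the analysis of a five-field
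formulation. The shortest earlier route to the theorem that we know of combines this lemma
with \cite{hklp}. One first shows that the sum norm is a dual norm. One then builds a test
function with tuned weights, absorbs the cross terms to get a global inf-sup condition, and
finally obtains existence from Babu\v ska's theorem.

The proof below needs none of these steps. It would be natural to eliminate displacement and
flux and solve a positive definite problem for the two pressures, with $p\in H^1(\Omega)$. The
obstacle is that, for general data, $p$ does not lie in $H^1(\Omega)$. Our key observation is that
\emph{the Riesz representative of the load already provides a solution of the momentum
balance and of Darcy's law}, with a pressure that is bounded in $L^2(\Omega)$. Once it is subtracted,
the elimination goes through. The fluid pressure is thus produced as an $L^2$ part plus an
$H^1$ part, and the sum norm is estimated directly from its definition.

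Elimination by a Schur complement is of course classical, see e.g.\ \cite{bacuta,bbf}. The
space on which we perform it is the pressure space of the three-field formulations
\cite{lmw,orb}, and the lifting $T$ of Section~\ref{sec:spaces} is used by Khan and Zanotti
\cite{kz}. Our splitting of the pressure is a variational relative of the augmented Lagrangian
identity $(B(A+B^{\tt t}B)^{-1}B^{\tt t})^{-1}=I+(BA^{-1}B^{\tt t})^{-1}$ for matrices, see
\cite{gg}, whose right-hand side is the pressure preconditioner of \cite{bkmt}.

We complete this section by stating the weak problem. Section~\ref{sec:spaces} introduces the
norms, and Section~\ref{sec:biot} proves the theorem and applies it to preconditioning.
Section~\ref{sec:discrete} transfers the proof to conforming discretizations, and
Appendix~\ref{sec:sharp} shows that the dependence on $c_0+\alpha^2/\lambda$ is sharp. For
numerical experiments we refer to \cite[Section 6]{bkmr}.

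\subsection{Problem formulation}\label{sec:problem}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz domain with outer normal
$\bnu$. Its boundary is divided into two regions $\Gu$ and $\Gs$, each with nonempty relative
interior, on which we impose
\[
\bu=\bzero,\quad \bq\cdot\bnu=0\quad\text{on }\Gu,\qquad\qquad
(2\mu\beps(\bu)+p_T\bI)\bnu=\bzero,\quad p=0\quad\text{on }\Gs.
\]
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Let
$\bU:=\bH^1_{\Gu}(\Omega)$ and $\HS$ be the $H^1$ spaces with zero trace on the indicated region,
and let $\bZ:=\bH_{\Gu}(\operatorname{div},\Omega)$. The normal trace has its usual weak meaning: for
$\bzeta\in\bL^2(\Omega)$ and $m\in L^2(\Omega)$,
\begin{equation}\label{eq:green}
\bzeta\in\bZ\ \text{ and }\ \nabla\cdot\bzeta=m
\quad\Longleftrightarrow\quad
-(\bzeta,\nabla q)=(m,q)\quad\forall q\in\HS.
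\end{equation}
In particular, $\bU\subset\bZ$ by Green's formula.

For a time step $\tau$, put $\kappa:=\tau K$ and $\bq_\tau:=\tau\bq$. The parameters are constants with
\begin{equation}\label{eq:params}
\mu,\kappa>0,\qquad 0<\lambda\le\infty,\qquad \alpha,c_0\ge0.
\end{equation}
Set $V:=\bU\times\bZ$ and $Q:=L^2(\Omega)\times L^2(\Omega)$. A backward Euler step for \eqref{eq:biot}
has the following form \cite[Section 1.1]{bkmr}: find $\vec\bu=(\bu,\bq_\tau)\in V$ and
$\vec p=(p_T,p)\in Q$ such that
\begin{subequations}\label{eq:weak}
\begin{align}
a(\vec\bu,\vec\bv)+b(\vec\bv,\vec p)&=F(\vec\bv)&&\forall\,\vec\bv=(\bv,\bzeta)\in V,\label{eq:weak1}\\
b(\vec\bu,\vec q)-c(\vec p,\vec q)&=-G(\vec q)&&\forall\,\vec q=(q_T,q)\in Q,\label{eq:weak2}
\end{align}
\end{subequations}
where
\begin{align*}
a(\vec\bu,\vec\bv)&:=2\mu(\beps(\bu),\beps(\bv))+\kappa^{-1}(\bq_\tau,\bzeta),\\
b(\vec\bv,\vec q)&:=(\nabla\cdot\bv,q_T)-(\nabla\cdot\bzeta,q),\\
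c(\vec p,\vec q)&:=\lambda^{-1}(p_T+\alpha p,q_T+\alpha q)+c_0(p,q).
\end{align*}
We admit arbitrary $F\in V'$ and $G\in Q'$. Observe that $a$ is defined on the larger space
$\bU\times\bL^2(\Omega)$.

We use three classical facts about the domain. The first two are Korn's inequality
$\|\bv\|_{H^1}\le C\|\beps(\bv)\|$ on $\bU$ and Poincar\'e's inequality $\|q\|\le C\|\nabla q\|$ on $\HS$
\cite[Chapter 6]{ciarlet}. The third is the Stokes inf-sup condition: there is $\beta\in(0,1]$,
depending only on $\Omega$ and $\Gu$, such that
\begin{equation}\label{eq:stokes}
\forall q\in L^2(\Omega)\quad\exists\,\bv\in\bU:\qquad
\nabla\cdot\bv=q,\qquad \sqrt2\,\beta\,\|\beps(\bv)\|\le\|q\|.
\end{equation}
For $q$ of zero mean this is \cite[Chapter I, Corollary 2.4]{gr}, with $\bv\in\bH^1_0(\Omega)$. The mean
is removed by subtracting a multiple of $\nabla\cdot\bv_0$, where $\bv_0\in\bU$ is a fixed field with
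nonzero flux through $\Gs$.

\section{Weighted norms and the pressure Schur complement}\label{sec:spaces}

Let $|\vec\bv|_a^2:=a(\vec\bv,\vec\bv)$ and $|\vec q|_c^2:=c(\vec q,\vec q)$. The norms of \cite{bkmr} are
\begin{subequations}\label{eq:norms}
\begin{align}
\|\vec\bv\|_V^2&:=|\vec\bv|_a^2+\|\nabla\cdot\bzeta\|^2,\label{eq:normV}\\
\|\vec q\|_b^2&:=\mu^{-1}\|q_T\|^2+\inf_{s\in\HS}\bigl(\|q-s\|^2+\kappa\|\nabla s\|^2\bigr),\label{eq:normb}\\
\|\vec q\|_Q^2&:=\|\vec q\|_b^2+|\vec q|_c^2 .
\end{align}
\end{subequations}
For fixed parameters, the inequalities of Korn and Poincar\'e make them equivalent to the
unweighted norms, so $V$ and $Q$ are Hilbert spaces. We write $x\lesssim y$ if $x\le Cy$ with $C$
independent of the parameters \eqref{eq:params}, and we abbreviate
\[
\theta:=\bigl(1+c_0+\alpha^2/\lambda\bigr)^{1/2}.
\]

On the subspace $W:=L^2(\Omega)\times\HS$ of $Q$, the form $b$ can be expressed through $a$. Let
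$Tq_T\in\bU$ solve $2\mu(\beps(Tq_T),\beps(\bv))=(q_T,\nabla\cdot\bv)$ for all $\bv\in\bU$, and define
$D\vec q:=(Tq_T,\kappa\nabla q)\in\bU\times\bL^2(\Omega)$. Then \eqref{eq:green} gives
\begin{equation}\label{eq:D}
b(\vec\bv,\vec q)=a(\vec\bv,D\vec q)\qquad\forall\,\vec\bv\in V,\ \vec q\in W.
\end{equation}
We equip $W$ with the Schur complement form
\[
(\vec r,\vec q)_W:=a(D\vec r,D\vec q)+c(\vec r,\vec q),\qquad \|\vec q\|_W^2:=(\vec q,\vec q)_W .
\]

\begin{lemma}\label{lem:two}
$W$ is a Hilbert space, and
\begin{subequations}
\begin{align}
\|(0,q)\|_Q&\le\theta\|q\|&&\forall q\in L^2(\Omega),\label{eq:rough}\\
\|\vec q\|_Q^2\le\mu^{-1}\|q_T\|^2+\kappa\|\nabla q\|^2+|\vec q|_c^2&\le\beta^{-2}\|\vec q\|_W^2
&&\forall\vec q\in W.\label{eq:smooth}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
The choices $s=0$ and $s=q$ in \eqref{eq:normb} give \eqref{eq:rough} and the first half of
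\eqref{eq:smooth}. Testing the definition of $Tq_T$ with the field that \eqref{eq:stokes} assigns to
$q_T$ gives $\beta^2\mu^{-1}\|q_T\|^2\le2\mu\|\beps(Tq_T)\|^2$, and hence the second half. Since $T$ is
bounded, $\|\cdot\|_W$ is then equivalent to the norm of $L^2\times H^1$ for fixed parameters.
\end{proof}

\section{Well-posedness of the four-field formulation}\label{sec:biot}

The following is \cite[Theorem 4.1]{bkmr} with explicit constants.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:problem}, the forms $a$, $b$, $c$ have norm at most $2$ with respect
to $\|\cdot\|_V$ and $\|\cdot\|_Q$. For all $F\in V'$ and $G\in Q'$, problem \eqref{eq:weak} has a unique
solution, and
\begin{equation}\label{eq:explicit}
\|\vec\bu\|_V\le4\theta R,\qquad\|\vec p\|_Q\le2\beta^{-1}R,\qquad\text{where}\quad
R:=\theta\|F\|_{V'}+\beta^{-1}\|G\|_{Q'}.
\end{equation}
In particular, if $c_0+\alpha^2/\lambda\lesssim1$, then
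\begin{equation}\label{eq:robust}
\|\vec\bu\|_V^2+\|\vec p\|_b^2+|\vec p|_c^2\lesssim\|F\|_{V'}^2+\|G\|_{Q'}^2 .
\end{equation}
\end{theorem}

\begin{proof}
We solve \eqref{eq:weak1} first, and then correct the solution so that \eqref{eq:weak2} holds too.
\begin{itemize}
\item \emph{Riesz representation in $V$.}
Let $\vec\bw=(\bw,\bz)\in V$ represent $F$, and put $\vec p_0:=(0,-\nabla\cdot\bz)$. Since
$(\nabla\cdot\bz,\nabla\cdot\bzeta)=b(\vec\bv,\vec p_0)$, we obtain from \eqref{eq:normV} and \eqref{eq:rough} that
\begin{equation}\label{eq:lift}
a(\vec\bw,\vec\bv)+b(\vec\bv,\vec p_0)=F(\vec\bv)\quad\forall\vec\bv\in V,
\qquad
|\vec\bw|_a^2+\|\vec p_0\|_Q^2\le\theta^2\|F\|_{V'}^2 .
\end{equation}

\item \emph{Riesz representation in $W$.}
Define $\vec r\in W$ by
\begin{equation}\label{eq:schur}
(\vec r,\vec q)_W=G(\vec q)+a(\vec\bw,D\vec q)-c(\vec p_0,\vec q)\qquad\forall\vec q\in W.
\end{equation}
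By \eqref{eq:smooth}, \eqref{eq:lift}, and the Cauchy--Schwarz inequality, the right-hand side is at
most $R\|\vec q\|_W$. Hence $\vec r$ exists and $\|\vec r\|_W\le R$. We set
\[
\vec\bu=(\bu,\bq_\tau):=\vec\bw-D\vec r,\qquad\vec p:=\vec p_0+\vec r .
\]
This pair satisfies \eqref{eq:weak1} by \eqref{eq:D} and \eqref{eq:lift}, while \eqref{eq:schur} becomes
\begin{equation}\label{eq:second}
a(\vec\bu,D\vec q)-c(\vec p,\vec q)=-G(\vec q)\qquad\forall\vec q\in W.
\end{equation}
The triangle inequality and \eqref{eq:smooth} give
\begin{equation}\label{eq:triangle}
|\vec\bu|_a\le2R,\qquad|\vec p|_c\le2R,\qquad\|\vec p\|_Q\le(1+\beta^{-1})R .
\end{equation}

\item \emph{Divergence of the flux.}
By \eqref{eq:rough} and \eqref{eq:triangle}, the functional $q\mapsto G((0,q))-c(\vec p,(0,q))$ on
$L^2(\Omega)$ has the form $(m,\cdot)$ with $\|m\|\le3\theta R$. For $\vec q=(0,q)\in W$, equation
\eqref{eq:second} reads $-(\bq_\tau,\nabla q)=(m,q)$. By \eqref{eq:green}, this means that $\vec\bu\in V$ and
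$\nabla\cdot\bq_\tau=m$, which is \eqref{eq:weak2} for all $(0,q)\in Q$. For $(q_T,0)\in W$, equation
\eqref{eq:weak2} is \eqref{eq:second}. So $(\vec\bu,\vec p)$ solves \eqref{eq:weak}, and
$\|\vec\bu\|_V^2\le(4+9\theta^2)R^2$ completes \eqref{eq:explicit}.

\item \emph{Uniqueness.}
For a solution with zero data, testing with the solution itself gives
$|\vec\bu|_a^2+|\vec p|_c^2=0$. Thus $\vec\bu=\bzero$ and $b(\cdot,\vec p)=0$. The divergence maps
$\bU\subset\bZ$ onto $L^2(\Omega)$, so $\vec p=0$.

\item \emph{Continuity.}
Use the Cauchy--Schwarz inequality. In $b$, first insert $\|\nabla\cdot\bv\|\le\sqrt d\,\|\beps(\bv)\|$ and
$(\nabla\cdot\bzeta,q)=(\nabla\cdot\bzeta,q-s)-(\bzeta,\nabla s)$, valid for every $s\in\HS$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:statement}
Estimate \eqref{eq:robust} differs from the printed form of \cite[Theorem 4.1]{bkmr} in three respects.
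\begin{enumerate}
\item The condition $c_0+\alpha^2/\lambda\lesssim1$ is not stated there, but it is used when the Braess
condition is verified. Without it \eqref{eq:robust} is false, see Appendix~\ref{sec:sharp}.
\item The norms of the data are squared here, as homogeneity requires.
\item We have made the boundary condition on $s$ in \eqref{eq:normb} explicit. An infimum over all of
$H^1(\Omega)$ can only decrease $\|\cdot\|_Q$ and increase $\|\cdot\|_{Q'}$, so our estimates hold for that
reading as well. However, $\|(0,1)\|_Q$ would then vanish for $\alpha=c_0=0$.
\end{enumerate}
The scaled forms $t^2c$ with $0\le t\le1$, also considered in \cite{bkmr}, are covered by replacing
$(\lambda^{-1},c_0)$ with $(t^2\lambda^{-1},t^2c_0)$.
\end{remark}

\begin{remark}
The Stokes condition \eqref{eq:stokes}, which involves no material parameter, cannot be avoided.
Indeed, for $\lambda=\infty$ and $c_0=0$, the pair $\vec\bu=\bzero$, $\vec p=(q_T,0)$ solves \eqref{eq:weak} with
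$F=b(\cdot,\vec p)$ and $G=0$. For this pair, \eqref{eq:robust} is the Stokes inf-sup condition.
\end{remark}

We turn to the preconditioner $\mathcal B=\operatorname{diag}(\mathcal R_V^{-1},\mathcal P)$ proposed in
\cite[(4.4)]{bkmr}. Here $\mathcal R_V:V\to V'$ is the Riesz map and, with $\mathcal C$ the operator of the
form $c$,
\[
\mathcal P=\left(\begin{bmatrix}\mu^{-1}I&0\\0&I\end{bmatrix}+\mathcal C\right)^{-1}
+\left(\begin{bmatrix}\mu^{-1}I&0\\0&-\kappa\Delta\end{bmatrix}+\mathcal C\right)^{-1}.
\]
The first inverse is taken on $Q$ and the second on $W$. They correspond to the two parts of
$\vec p=\vec p_0+\vec r$, and the proof above shows that their sum realizes the right norm.

\begin{corollary}\label{cor:precond}
For $G\in Q'$ and $N:=\langle G,\mathcal PG\rangle^{1/2}$, we have
$N/\sqrt2\le\|G\|_{Q'}\le10\,\theta\beta^{-1}N$. Consequently, if $\mathcal A$ denotes the operator of
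\eqref{eq:weak}, the condition number of $\mathcal{BA}$ on $V\times Q$ is bounded in terms of $\beta$ and
$\theta$ alone.
\end{corollary}
\begin{proof}
The number $N^2$ is the sum of the squared dual norms of $G$ with respect to the quadratic forms
\[
\mu^{-1}\|q_T\|^2+\|q\|^2+|\vec q|_c^2\ \text{ on }Q,\qquad
\mu^{-1}\|q_T\|^2+\kappa\|\nabla q\|^2+|\vec q|_c^2\ \text{ on }W.
\]
Both forms dominate $\|\vec q\|_Q^2$, which gives the lower bound. Moreover,
$|G((0,q))|\le\theta N\|q\|$ on $L^2(\Omega)$ and, by \eqref{eq:smooth}, $|G(\vec q)|\le\beta^{-1}N\|\vec q\|_W$ on $W$.
The proof of Theorem~\ref{thm:main} estimates $G$ only in these two ways, so for $F=0$ its
conclusions hold with $R=\beta^{-1}N$. Equation \eqref{eq:weak2} then yields
$\|G\|_{Q'}\le|\vec p|_c+2\|\vec\bu\|_V\le10\,\theta R$. As $\mathcal P$ is symmetric, these inequalities bound
$\mathcal B$ and $\mathcal B^{-1}$, while Theorem~\ref{thm:main} bounds $\mathcal A$ and $\mathcal A^{-1}$.
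\end{proof}

\section{Discrete stability}\label{sec:discrete}

Let $V_h=\bU_h\times\bZ_h\subset V$ and $Q_h=Q_{T,h}\times Q_{F,h}\subset Q$ be finite-dimensional. Assume that,
for some $\beta_h\in(0,1]$,
\begin{equation}\label{eq:discrete}
\sup_{\bzero\ne\bv\in\bU_h}\frac{(\nabla\cdot\bv,q_T)}{\sqrt2\,\|\beps(\bv)\|}\ge\beta_h\|q_T\|
\quad\forall q_T\in Q_{T,h},\qquad\qquad\nabla\cdot\bZ_h=Q_{F,h}.
\end{equation}
This describes a stable Stokes pair combined with a Raviart--Thomas or Brezzi--Douglas--Marini
pair, as in \cite[Section 5.3]{bkmr}. Following \cite{bkmt,bkmr}, define $\nabla_h:Q_{F,h}\to\bZ_h$ by
$(\nabla_hq,\bzeta)=-(q,\nabla\cdot\bzeta)$ for all $\bzeta\in\bZ_h$. We keep the norm of $V$ on $V_h$, and we define
$\|\cdot\|_{Q_h}$ by using $Q_{F,h}$ and $\nabla_h$ in place of $\HS$ and $\nabla$ in \eqref{eq:normb}.

\begin{corollary}
Under \eqref{eq:discrete}, the Galerkin approximation of \eqref{eq:weak} in $V_h\times Q_h$ has a unique
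solution. It satisfies \eqref{eq:explicit} with $V_h$, $Q_h$, $\beta_h$ in place of $V$, $Q$, $\beta$.
\end{corollary}
\begin{proof}
Take $W:=Q_h$, define $T$ with values and test functions in $\bU_h$, and set
$D\vec q:=(Tq_T,\kappa\nabla_hq)\in V_h$. Then \eqref{eq:D} holds by definition. Lemma~\ref{lem:two} holds
because the supremum in \eqref{eq:discrete} equals $\sqrt2\,\mu\|\beps(Tq_T)\|$, and because $\nabla_h$ is
injective by the second condition in \eqref{eq:discrete}. That condition also gives $\vec p_0\in Q_h$,
so the first two steps of the proof of Theorem~\ref{thm:main} apply unchanged. In the third, take
$m\in Q_{F,h}$. Then $\nabla\cdot\bq_\tau-m$ belongs to $Q_{F,h}$ and is orthogonal to it, so it vanishes.
Uniqueness follows since the system is square and solvable for all data.
\end{proof}

\appendix
\section{Loss of robustness for large storage}\label{sec:sharp}

Theorem~\ref{thm:main} gives $\|\vec\bu\|_V\lesssim\theta^2\|F\|_{V'}+\theta\|G\|_{Q'}$. We show that neither power
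of $\theta$ can be lowered. Let $\phi\in\HS$, $\|\phi\|=1$, be an eigenfunction of the Laplacian:
\[
(\nabla\phi,\nabla q)=\omega(\phi,q)\qquad\forall q\in\HS,
\]
with $\omega>0$. By \eqref{eq:green}, $\nabla\phi\in\bZ$ and $\nabla\cdot\nabla\phi=-\omega\phi$. Choose $\alpha=0$, $c_0\ge1$, and
$\kappa=c_0/\omega$, so that $c_0\le\theta^2\le2c_0$. Consider
\[
\vec\bu_\pm:=(\bzero,\pm\kappa\nabla\phi),\qquad\vec p:=(0,\phi).
\]
The fluxes have divergence $\mp c_0\phi$, and therefore $\|\vec\bu_\pm\|_V\ge c_0$. Substitution in
\eqref{eq:weak} gives the corresponding data:
\begin{align*}
(\vec\bu_+,\vec p):&\quad F(\vec\bv)=-2(\phi,\nabla\cdot\bzeta),\quad G=0,&&\|F\|_{V'}\le2,\\
(\vec\bu_-,\vec p):&\quad F=0,\quad G(\vec q)=2c_0(\phi,q),&&\|G\|_{Q'}\le2\sqrt{c_0}.
\end{align*}
The ratio of $\|\vec\bu_\pm\|_V$ to the norm of the data is thus at least $c_0/2$ in the first case and
$\sqrt{c_0}/2$ in the second. Letting $c_0\to\infty$ proves the claim, and shows that \eqref{eq:robust}
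fails without a restriction on the parameters. The bound on $G$ uses only $|\cdot|_c$, so the
example applies to both readings of the sum norm in Remark~\ref{rem:statement}.

\end{document}
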